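# TWO-SCALE HÖLDER SUBREGULARITY AND SHARP CONVERGENCE ORDERS OF INEXACT NEWTON METHODS FOR MONOTONE AND KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang and Li obtained the local order $p(1+q)$ for the inexact Newton method applied to $0\in f(x)+F(x)$, where $f+F$ is Hölder strongly metrically subregular of order $p$, $Df$ is calm of order $q$, and $p(1+q)\ge1$. If the second derivative of $f$ does not vanish at the solution, this order is at most $2p$. We extend their theorem to an anisotropic measure of the error. For $p<1$ and residuals of matching size, this gives higher orders for the same method in two classes of problems. If $f$ is monotone with Lipschitz second derivative and $F$ is maximal monotone on a reflexive Banach space, the local R-order is at least $(1+3p)/2$ whenever $p>1/3$. For Karush–Kuhn–Tucker (KKT) systems of finite-dimensional cone reducible programs satisfying the second-order sufficient condition, sequences staying near the solution exist and have R-order at least $1+\min\{p,q\}$ for all $p,q\in(0,1]$. Examples show that both orders and the threshold $1/3$ are sharp.

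*2020 Mathematics Subject Classification.* Primary: 49J53, 65J15; Secondary: 47H05, 90C55.

*Key words and phrases.* Generalized equation, inexact Newton method, Hölder strong metric subregularity, monotone operator, sequential quadratic programming.

## 1. Introduction

This paper concerns the speed of Newton's method for the generalized equation
$$0\in f(x)+F(x),\tag{1}$$
in which $X,Y$ are Banach spaces, $F:X\rightrightarrows Y$, and $f:X\to Y$ is continuously differentiable near a solution $\bar x$. Monotone variational inequalities and KKT systems are two principal instances. Write
$$G_u(x):=f(u)+Df(u)(x-u)+F(x).$$
The inexact Newton method of Dontchev and Rockafellar [8] selects $x_{k+1}$ so that
$$G_{x_k}(x_{k+1})\cap R_k(x_k,x_{k+1})\ne\emptyset,\qquad k=0,1,\dots,\tag{2}$$
where $R_k:X\times X\rightrightarrows Y$ describes the admissible residuals. The method is *exact* if $R_k\equiv\{0\}$.

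Convergence under strong metric subregularity was proved in [8]. Cibulka, Dontchev and Kruger [6] obtained the order $p(1+q)$ for the exact method when $f+F$ is strongly subregular of order $p\ge1$ and $Df$ is Hölder of order $q\le1$. Ouyang and Li [14, Theorem 3.2] proved this order for (2) in the whole range $p(1+q)\ge1$, for sequences that stay near $\bar x$ and under a smallness condition on the constants.

Calmness of $Df$ of order $q>1$ forces $D^2f(\bar x)=0$. For a typical smooth $f$, these results therefore give the order $2p$, and superlinear convergence only when $p>1/2$. The same barrier appears for the regularized Newton methods of Mordukhovich, Yuan, Zeng and Zhang [13] and of Lee and Wright [10], which, unlike the present paper, allow nonisolated solutions. For KKT systems, (2) is the sequential quadratic programming (SQP) method. The hypotheses in the local theories of Bonnans [3] and of Mohammadi, Mordukhovich and Sarabi [11] imply $p=1$, which can fail for semidefinite programs with a unique multiplier [4, 7].

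We show that the unmodified method (2) passes this barrier. The table lists, for $p\le1$, the orders and the ranges in which they exceed one.

| Problem class | Order from [14] | Order proved here |
|---|---|---|
| $X$ reflexive, $F$ maximal monotone, $f$ monotone, $D^2f$ Lipschitz | $2p$, for $p>\frac12$ | $\frac{1+3p}2$, for $p>\frac13$ |
| The same, with $f$ a gradient on $\mathbb R^n$ | $2p$, for $p>\frac12$ | $\min\{3p,1+p\}$, for $p>\frac13$ |
| Cone reducible KKT system, second-order sufficiency, $0<q\le1$ | $p(1+q)$, for $p>\frac1{1+q}$ | $1+\min\{p,q\}$, for all $p>0$ |

Each new order is sharp and is strictly larger than the old one when $p<1$. For an order $\tau$, residuals of size $O(\|x_k-\bar x\|^{\tau/p})$ are admissible. In these classes we also prove that Newton steps exist, which the hypotheses of [14] alone do not guarantee. The new orders are Q-orders for a suitable gauge and R-orders for the norm. This distinction is unavoidable: the exponent $2p$ cannot be improved in a one-step estimate for the norm (Example 3.5).

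Section 2 introduces a two-scale form of Hölder strong metric subregularity and derives it from the ordinary property in the classes above. Section 3 contains a convergence theorem that includes the one in [14], its applications, and the examples.

## 2. Hölder strong metric subregularity on two scales

We write $B_Y$ for the closed unit ball of $Y$, and $d(0,A)$ and $d^+(0,A)$ for the infimum and supremum of the norm on $A$. The normal and tangent cones to a convex set $K$ are $N_K$ and $T_K$. A single-valued mapping $h$ is *calm of order $q$* at $\bar x$ if $\|h(x)-h(\bar x)\|=O(\|x-\bar x\|^q)$. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. Given $p>0$, put
$$\sigma:=\frac{1+p}{2p}.$$
Thus $2\sigma=1+1/p$, and $1\le\sigma\le1/p$ when $p\le1$.

Let $[\cdot]$ be a continuous seminorm on $X$, and let $W\subset Y$ be nonempty, bounded, convex and symmetric. Define
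$$\nu(x):=\max\{\|x\|,[x]^{1/\sigma}\},\qquad \omega(y):=\inf\{\alpha^{1/(p\sigma)}+\beta:\ \alpha,\beta\ge0,\ y\in\alpha W+\beta B_Y\}.$$
Since $1/(p\sigma)<2$, we have
$$\omega(-y)=\omega(y),\qquad \omega(y+y')\le\omega(y)+\|y'\|,\qquad \omega(y+y')\le2\omega(y)+2\omega(y').\tag{3}$$

**Definition 2.1.** Let $G:X\rightrightarrows Y$ and $0\in G(\bar x)$.

(i) $G$ is *Hölder strongly metrically subregular of order $p$* at $(\bar x,0)$, with constant $\kappa>0$, if $\|x-\bar x\|\le\kappa\, d(0,G(x))^p$ for all $x$ near $\bar x$.

(ii) $G$ is *two-scale subregular of order $p$* at $(\bar x,0)$, with constant $\kappa>0$, if
$$\nu(x-\bar x)\le\kappa\,\omega(y)^p\quad\text{for all }(x,y)\in\operatorname{gph}G\text{ near }(\bar x,0).\tag{4}$$

Property (ii) implies (i), and the two coincide when $[\cdot]=0$ and $W=\{0\}$.

In the rest of this section $Y=X^*$ and $W=\{y:\langle y,v\rangle\le[v]\ \forall v\in X\}$. The sum rule for subdifferentials of continuous convex functions then gives
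$$y\in\alpha W+\beta B_Y\iff|\langle y,v\rangle|\le\alpha[v]+\beta\|v\|\quad\forall v\in X.\tag{5}$$
Our first result gives conditions under which (i) improves to (ii).

**Theorem 2.2.** *Let $G:X\rightrightarrows X^*$ be Hölder strongly metrically subregular of order $p\in(0,1]$ at $(\bar x,0)$. Suppose that for some $c>0$ and all $(x,y),(x',y')\in\operatorname{gph}G$ near $(\bar x,0)$,*

(a) $\langle y-y',x-x'\rangle\ge-c[x-x']^2$,

(b) $[x-\bar x]^2\le c|\langle y,x-\bar x\rangle|+c\|y\|^2+o(\|x-\bar x\|^{2\sigma})$.

*Suppose also that*

(c) *$G$ maps every neighborhood of $\bar x$ onto a neighborhood of $0$.*

*Then $G$ is two-scale subregular of order $p$ at $(\bar x,0)$.*

*Proof.* Take $\bar x=0$, and let $\kappa$ be the constant in Definition 2.1(i). If the assertion fails, there are $(x_i,y_i)\to(0,0)$ in $\operatorname{gph}G$ with $\nu_i:=\nu(x_i)>i\,\omega(y_i)^p$. By (5),
$$|\langle y_i,v\rangle|\le(\nu_i/i)^\sigma[v]+(\nu_i/i)^{1/p}\|v\|\quad\forall v\in X.\tag{6}$$
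Hence $\langle y_i,x_i\rangle=o(\nu_i^{2\sigma})$ and, as $1/p\ge\sigma$, also $\|y_i\|=o(\nu_i^\sigma)$. Now (b) gives $[x_i]=o(\nu_i^\sigma)$, so $\|x_i\|=\nu_i$ for large $i$.

Fix $\varepsilon\in(0,1)$ and choose $y_i'\in X^*$ with
$$\|y_i'\|=(\varepsilon\nu_i)^{1/p},\qquad\langle y_i',x_i\rangle=\|y_i'\|\,\|x_i\|.$$
By (c) and subregularity, for large $i$ there is $x_i'\in G^{-1}(y_i')$ with $\|x_i'\|\le\kappa\varepsilon\nu_i$. Since $2/p\ge2\sigma$, condition (b) yields
$$[x_i']^2\le c(\kappa+1)(\varepsilon\nu_i)^{2\sigma}+o(\nu_i^{2\sigma}).$$
In particular, $\langle y_i,x_i-x_i'\rangle=o(\nu_i^{2\sigma})$ by (6). Condition (a) reads
$$\langle y_i',x_i\rangle\le\langle y_i',x_i'\rangle+\langle y_i,x_i-x_i'\rangle+c[x_i-x_i']^2.$$
Dividing by $\nu_i^{2\sigma}$ and letting $i\to\infty$, we obtain
$$\varepsilon^{1/p}\le\big(\kappa+c^2(\kappa+1)\big)\varepsilon^{1+1/p},$$
which is false for small $\varepsilon$. $\square$

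For subdifferentials, $2\sigma$ is the growth exponent known to accompany subregularity of order $p$; see [12]. Theorem 2.2 requires no potential function.

To verify (c) we use the following classical facts, valid in reflexive spaces (see [15]).

- The sum of two maximal monotone mappings is maximal monotone if the domain of one meets the interior of the domain of the other.
- If $\psi$ is continuous and monotone on a nonempty closed convex set $\Omega$, then $\psi+N_\Omega$ is maximal monotone.
- A maximal monotone mapping with bounded domain is onto.

**Lemma 2.3.** *Let $X$ be reflexive, $F$ maximal monotone, $\Omega$ the closed ball with center $\bar x$ and radius $\delta>0$, and $\psi:\Omega\to X^*$ continuous and monotone. Put $G=\psi+F$. Suppose that $d(0,G(\bar x))<\varepsilon$ and that $d(0,G(x))\ge3\varepsilon$ on the boundary of $\Omega$. Then $\varepsilon B_Y\subset G(\operatorname{int}\Omega)$.*

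*Proof.* Let $\|y\|\le\varepsilon$. Since $G+N_\Omega$ is onto, there are $x\in\Omega$ and $z\in N_\Omega(x)$ with $y-z\in G(x)$. Take $\bar y\in G(\bar x)$ with $\|\bar y\|<\varepsilon$. Monotonicity gives
$$\delta\|z\|=\langle z,x-\bar x\rangle\le\langle y-\bar y,x-\bar x\rangle<2\varepsilon\delta.$$
Thus $\|y-z\|<3\varepsilon$. Hence $x$ is an interior point and $z=0$. $\square$

We shall also need bounds on the linearization error $E(u,x):=f(x)-f(u)-Df(u)(x-u)$ of the form
$$\omega(E(u,x))\le M\max\{\nu(u-\bar x),\nu(x-\bar x)\}^{\tau/p}\quad\text{for all }u,x\text{ near }\bar x.\tag{7}$$
For monotone $f$, such a bound follows from a condition weaker than calmness of $Df$.

**Definition 2.4.** Let $f$ be monotone near $\bar x$, let $[v]:=\langle Df(\bar x)v,v\rangle^{1/2}$, and let $q\ge1$. We call $Df$ *relatively calm of order $q$* at $\bar x$ if there are $\mu>0$ and a continuous polynomial $\Pi:X\to X^*$ such that, for all $x$ near $\bar x$ and all $v\in X$,
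$$\|Df(x)-D\Pi(x)\|\le\mu\|x-\bar x\|^q,\tag{8}$$
$$\langle Df(x)v,v\rangle\le\mu\big([v]^2+\|x-\bar x\|^q\|v\|^2\big).\tag{9}$$

Condition (8) holds for every sufficiently smooth $f$. If $\deg\Pi\le2$, it implies (9). Indeed, in that case
$$Df(x)+Df(2\bar x-x)=2Df(\bar x)+O(\|x-\bar x\|^q),$$
and $Df(2\bar x-x)$ is monotone. So calmness of order $q$ implies relative calmness of order $q$. Moreover, every monotone $f$ whose second derivative is Hölder continuous with exponent $\alpha\in(0,1]$ has the property with $q=1+\alpha$.

In finite dimensions, (9) only asks that $\langle Df(x)v,v\rangle=O(\|x-\bar x\|^q)$ for those $v$ with $[v]=0$. It resembles the Hessian comparison inequalities of Bach [1].

The next proof uses two classical devices. One is the estimation of the derivative of a nonnegative function by its values, which goes back to Glaeser [9]. The other is the identity behind Korn's inequality (see [5]).

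**Proposition 2.5.** *Let $p\in(0,1]$, $q\ge1$ and $p(1+q)>1$. Let $f$ be monotone near $\bar x$, with $Df$ relatively calm of order $q$.*

(i) *Estimate (7) holds with $\tau=1+p-(1-p)/q$.*

(ii) *If $X$ is reflexive, $F$ is maximal monotone, and $f+F$ is Hölder strongly metrically subregular of order $p$ at $(\bar x,0)$, then $f+F$ is two-scale subregular of order $p$ there.*

*Proof.* Take $\bar x=0$. Choose $t_0\in(0,1]$ so that monotonicity, (8) and (9) hold for $\|x\|<3t_0$.

(i) Put
$$S(z)(v,w):=\tfrac12\big(\langle D\Pi(z)v,w\rangle+\langle D\Pi(z)w,v\rangle\big),\qquad n_t(v):=[v]+t^{q/2}\|v\|.$$
Let $0<t\le t_0$ and $\|z\|\le2t$. The symmetric part of $Df(z)$ is positive semidefinite, so the Cauchy–Schwarz inequality, (9) and (8) give
$$|S(z)(v,w)|\le Cn_t(v)n_t(w).$$
For $\|z\|\le t$ and $\|h\|=1$, the function $s\mapsto S(z+sth)(v,w)$ is a polynomial of bounded degree. Its derivative at $0$ is therefore at most a fixed multiple of its supremum norm on $[-1,1]$. Writing $\partial_h$ for the directional derivative in $z$, we get
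$$|\partial_hS(z)(v,w)|\le Ct^{-1}\|h\|\,n_t(v)n_t(w)\qquad(\|z\|\le t,\ h,v,w\in X).\tag{10}$$
The symmetry of $D^2\Pi(z)$ gives the identity
$$\langle D^2\Pi(z)(h,h),v\rangle=2\,\partial_hS(z)(h,v)-\partial_vS(z)(h,h).\tag{11}$$

Now let $\rho:=\max\{\nu(u),\nu(x)\}>0$ be small, and set
$$h:=x-u,\qquad e:=1-\frac{1-p}{pq}\in(0,1],\qquad t:=t_0\rho^{1-e}.$$
Then $\rho\le t\le t_0$ and $t^{q/2}\le\rho^{\sigma-1}$. Also $\|h\|\le2\rho$ and $n_t(h)\le4\rho^\sigma$. For $z$ on the segment joining $u$ and $x$, (10) and (11) yield
$$|\langle D^2\Pi(z)(h,h),v\rangle|\le C\rho^{e}\big(\rho^\sigma[v]+\rho^{1/p}\|v\|\big).$$
By Taylor's formula, the linearization error of $\Pi$ obeys the same bound. By (8), that of $f-\Pi$ has norm at most $4\mu\rho^{1+q}$. Hence, by (5),
$$\omega(E(u,x))\le C\big(\rho^{1/p+e/(p\sigma)}+\rho^{1/p+e}+\rho^{1+q}\big).$$
Since $p\sigma\le1$ and $1+q=1/p+qe$, the smallest exponent is $1/p+e=\tau/p$.

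(ii) We apply Theorem 2.2. Condition (a) follows from monotonicity. Condition (c) follows from Lemma 2.3 with $\psi=f$, $\delta$ small and $3\varepsilon=(\delta/\kappa)^{1/p}$.

For (b), consider the polynomial $\pi(s):=\langle D\Pi(sx)x,x\rangle$. Equivalence of norms on polynomials of bounded degree, (8), and the inequality $\langle Df(sx)x,x\rangle\ge0$ give
$$[x]^2=\pi(0)\le C\int_0^1|\pi(s)|\,ds\le C\langle f(x)-f(0),x\rangle+C\mu\|x\|^{q+2}.$$
If $y\in f(x)+F(x)$, then $\langle f(x)-f(0),x\rangle\le\langle y,x\rangle$, because $F$ is monotone and $-f(0)\in F(0)$. Since $q+2>2\sigma$, (b) follows. $\square$

We next consider the possibly nonconvex program
$$\text{minimize }\varphi(\xi)\quad\text{subject to }g(\xi)\in K,\tag{12}$$
where $\varphi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$, and $K$ is closed and convex. With $x=(\xi,\eta)$ and $L(x)=\varphi(\xi)+\langle\eta,g(\xi)\rangle$, its KKT system is (1) for
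$$f(x)=(\nabla_\xi L(x),-g(\xi)),\qquad F(x)=\{0\}\times N_K^{-1}(\eta).\tag{13}$$
Here we use the seminorm $[x]:=\|\xi\|$. For a solution $\bar x=(\bar\xi,\bar\eta)$, put $\bar z=g(\bar\xi)$ and $H=\nabla^2_{\xi\xi}L(\bar x)$. We make the following assumptions.

**(K1)** $K$ is $C^2$-cone reducible at $\bar z$. That is, $K=\Xi^{-1}(Q)$ near $\bar z$, where $Q$ is a closed convex cone and $\Xi$ is a $C^2$ mapping with $\Xi(\bar z)=0$ and $D\Xi(\bar z)$ onto.

Then $N_K(z)=D\Xi(z)^*N_Q(\Xi(z))$ near $\bar z$. Write $\bar\eta=D\Xi(\bar z)^*\bar\zeta$ and $\Upsilon(h):=\langle\bar\zeta,D^2\Xi(\bar z)(h,h)\rangle$.

**(K2)** $\langle Hw,w\rangle+\Upsilon(Dg(\bar\xi)w)>0$ for every $w\ne0$ with $Dg(\bar\xi)w\in T_K(\bar z)\cap\bar\eta^\perp$.

**(K3)** $\nabla^2_{\xi\xi}L(\cdot,\bar\eta)$ is calm of order $q\in(0,1]$ at $\bar\xi$.

Polyhedra, second-order cones, semidefinite cones and their products satisfy (K1). Condition (K2) is the usual second-order sufficient condition, and it makes $\bar\xi$ a strict local minimizer [4, Section 3.4.4]. Condition (K3) holds if $Df$ is calm of order $q$.

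**Proposition 2.6.** *Assume (K1)–(K3), let $p\in(0,1]$, and suppose that $\bar\eta$ is the only multiplier at $\bar\xi$. Then:*

(i) *$f+F$ satisfies conditions (a)–(c) of Theorem 2.2, and (b) holds without the $o$-term;*

(ii) *estimate (7) holds with $\tau=1+\min\{p,q\}$;*

(iii) *the distance from $\bar x$ to $G_u^{-1}(0)$ tends to $0$ as $u\to\bar x$.*

*Proof.* For $v=(w,w')$ we have
$$\langle Df(x)v,v\rangle=\langle\nabla^2_{\xi\xi}L(x)w,w\rangle.\tag{14}$$
Since $F$ is monotone, this gives (a).

Suppose that (b) without the $o$-term fails for every $c$. Then there are graph points $(x_i,y_i)\to(\bar x,0)$ with $t_i:=\|\xi_i-\bar\xi\|>0$ such that
$$y_i=(a_i,b_i)=o(t_i),\qquad\langle y_i,x_i-\bar x\rangle=o(t_i^2),\qquad(\xi_i-\bar\xi)/t_i\to w\neq0.$$
Put $z_i:=g(\xi_i)+b_i$. Then $\eta_i\in N_K(z_i)$ and $(z_i-\bar z)/t_i\to h:=Dg(\bar\xi)w\in T_K(\bar z)$. Write $\eta_i=D\Xi(z_i)^*\zeta_i$. We have $\zeta_i\to\bar\zeta$, $\langle\zeta_i,\Xi(z_i)\rangle=0$ and $\langle\bar\zeta,\Xi(z_i)\rangle\le0$. Expanding $\Xi$ about $z_i$ and about $\bar z$, respectively, gives
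$$\langle\eta_i,z_i-\bar z\rangle=\tfrac12t_i^2\Upsilon(h)+o(t_i^2),\qquad-\langle\bar\eta,z_i-\bar z\rangle\ge\tfrac12t_i^2\Upsilon(h)+o(t_i^2).$$
The first relation implies $\langle\bar\eta,h\rangle=0$. Together with (14), the two relations give
$$\langle y_i,x_i-\bar x\rangle=\langle f(x_i)-f(\bar x),x_i-\bar x\rangle+\langle\eta_i-\bar\eta,z_i-\bar z\rangle\ge t_i^2\big(\langle Hw,w\rangle+\Upsilon(h)\big)+o(t_i^2).$$
This contradicts (K2).

For (c) and (iii) we use a standard persistence argument, as in [3]. We claim that if $(\varphi_i,g_i)\to(\varphi,g)$ in $C^1$ near $\bar\xi$, then the corresponding programs have, for large $i$, KKT pairs converging to $\bar x$.

Uniqueness of $\bar\eta$ implies Robinson's condition $N_K(\bar z)\cap\ker Dg(\bar\xi)^*=\{0\}$. Under this condition the perturbed programs have feasible points tending to $\bar\xi$ [4, Theorem 2.87]. Since $\bar\xi$ is a strict local minimizer, their minimizers $\xi_i$ over a fixed small closed ball tend to $\bar\xi$. The Fritz John conditions provide unit vectors $(s_i,\eta_i)$ with
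$$s_i\ge0,\qquad\eta_i\in N_K(g_i(\xi_i)),\qquad s_i\nabla\varphi_i(\xi_i)+Dg_i(\xi_i)^*\eta_i=0.$$
Every cluster point $(s,\eta)$ has $s>0$ by Robinson's condition, and hence $\eta/s=\bar\eta$. So $(\xi_i,\eta_i/s_i)\to\bar x$, which proves the claim.

Applied to $\varphi-\langle a_i,\cdot\rangle$ and $g+b_i$ with $(a_i,b_i)\to0$, the claim gives (c). Next, for $u=(\xi',\eta')$, the mapping $G_u$ is the KKT mapping of
$$\min_\xi\ \langle\nabla\varphi(\xi'),\xi-\xi'\rangle+\tfrac12\langle\nabla^2_{\xi\xi}L(u)(\xi-\xi'),\xi-\xi'\rangle\quad\text{s.t. }g(\xi')+Dg(\xi')(\xi-\xi')\in K.\tag{15}$$
For $u=\bar x$, this program satisfies (K1)–(K3) and has the unique multiplier $\bar\eta$ at $\bar\xi$. Applying the claim to it proves (iii).

Finally, let $\rho=\max\{\nu(u-\bar x),\nu(x-\bar x)\}$. The second component of $E(u,x)$ is $O(\rho^{2\sigma})$. By (K3), the first is
$$\nabla_\xi L(\xi,\eta)-\nabla_\xi L(\xi',\eta)-\nabla^2_{\xi\xi}L(\xi',\eta')(\xi-\xi')=O\big((\rho+\rho^{\sigma q})\rho^\sigma\big).$$
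Since $W=B_{\mathbb R^n}\times\{0\}$, it follows that
$$\omega(E(u,x))\le C\big(\rho^{(1+1/\sigma)/p}+\rho^{(1+q)/p}+\rho^{(1+p)/p}\big).$$
As $1/\sigma\ge p$, this proves (ii). $\square$

## 3. Convergence of the inexact Newton method and sharpness of the orders

A sequence has *R-order at least* $\tau>1$ if $\|x_k-\bar x\|\le C\vartheta^{\tau^k}$ for some $\vartheta\in(0,1)$. In the first theorem, the Banach spaces, the mapping $F$, the seminorm and the set $W$ are again arbitrary. Measuring coupled errors by different powers is a familiar device in the study of R-orders; compare [16].

**Theorem 3.1.** *Let $p>0$ and $\tau\ge1$. Suppose that $G=f+F$ satisfies (4), that (7) holds, and that for some $\gamma,\lambda\ge0$,*
$$d^+(0,R_k(u,x))\le\gamma\,\nu(u-\bar x)^{\tau/p}+\lambda\,\nu(x-\bar x)^{1/p}\tag{16}$$
*for all $k$ and all $u,x$ in a fixed neighborhood of $\bar x$. Assume $\kappa^{1/p}\lambda<1$ if $\tau>1$, and $\kappa^{1/p}(M+\gamma+\lambda)<1$ if $\tau=1$. Put*
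$$C_0:=\Big(\frac{M+\gamma}{\kappa^{-1/p}-\lambda}\Big)^p.$$
*Then there are $\theta\in(0,1)$ and a neighborhood $U$ of $\bar x$ such that every step of (2) with $x_k,x_{k+1}\in U$ satisfies*
$$\nu(x_{k+1}-\bar x)\le C_0\,\nu(x_k-\bar x)^\tau\le\theta\,\nu(x_k-\bar x).\tag{17}$$
*Every sequence generated by (2) that stays in $U$ thus converges to $\bar x$, with R-order at least $\tau$ if $\tau>1$.*

*Proof.* The assumptions on the constants allow us to choose $U$ and $\theta<1$ with $C_0\nu(x-\bar x)^{\tau}\le\theta\nu(x-\bar x)$ on $U$. Let $r$ belong to the intersection in (2). Then
$$y:=E(x_k,x_{k+1})+r\in(f+F)(x_{k+1}).$$
If $U$ is small, then $y$ is small and (4), (7) and (16) all apply. Put $\nu_k=\nu(x_k-\bar x)$ and $\rho=\max\{\nu_k,\nu_{k+1}\}$. By (3),
$$\kappa^{-1/p}\nu_{k+1}^{1/p}\le\omega(y)\le(M+\gamma)\rho^{\tau/p}+\lambda\nu_{k+1}^{1/p}.$$
Hence $\nu_{k+1}\le C_0\rho^\tau\le\theta\rho$. This forces $\rho=\nu_k$ and proves (17). The last assertion follows from $\|\cdot\|\le\nu$. $\square$

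To recover [14, Theorem 3.2], take $[\cdot]=0$ and $W=\{0\}$, so that $\nu$ and $\omega$ are the norms. If $Df$ is calm of order $q$ with constant $\mu$, then (7) holds with $\tau=p(1+q)$ and $M=\mu(4+2q)/(1+q)$. The residual bound used in [14] is (16), and the smallness condition used in its proof is $\kappa^{1/p}(M+\gamma+\lambda)<1$. Theorem 3.1 thus contains that theorem, up to the value of $C_0$.

A nonzero seminorm gives our main result for monotone problems.

**Theorem 3.2.** *Let $X$ be reflexive, let $F:X\rightrightarrows X^*$ be maximal monotone, and let $f$ be monotone near $\bar x$. Suppose that $f+F$ is Hölder strongly metrically subregular of order $p\in(0,1]$ at $(\bar x,0)$, that $Df$ is relatively calm of order $q\ge1$, and that $p(1+q)>1$. Put*
$$\tau:=1+p-\frac{1-p}{q}>1.$$
*With the seminorm of Definition 2.4, assume that $d^+(0,R_k(u,x))\le\gamma\,\nu(u-\bar x)^{\tau/p}$ for all $k$, all $x\in X$ and all $u$ in a fixed neighborhood of $\bar x$.*

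*Then $\bar x$ has a neighborhood $V$ such that an exact Newton step exists from every point of $V$. Moreover, every sequence generated by (2) from $x_0\in V$ remains in $V$, satisfies (17), and converges to $\bar x$ with R-order at least $\tau$.*

Since $\tau/p\le1+q$, residuals bounded by $\gamma\|u-\bar x\|^{1+q}$ are admissible.

*Proof.* By Proposition 2.5, Theorem 3.1 applies with $\lambda=0$ and provides a neighborhood $U$. Take a small closed ball $\Omega\subset U$, centered at $\bar x$, on which $\kappa^{1/p}M\nu(\cdot-\bar x)^{(\tau-1)/p}\le\frac12$.

Let $u,x\in\Omega$, and let $r\in G_u(x)$ be small. Apply (4) to $E(u,x)+r$. By (3) and (7),
$$\nu(x-\bar x)^{1/p}\le\nu(u-\bar x)^{1/p}+2\kappa^{1/p}\|r\|.$$
Hence there is $\varepsilon>0$ such that $d(0,G_u(x))\ge3\varepsilon$ for all $x$ on the boundary of $\Omega$ and all $u$ close to $\bar x$. Choose $V=\{u:\nu(u-\bar x)<\delta\}\subset\Omega$ so small that this holds for $u\in V$, together with
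$$d(0,G_u(\bar x))\le\|E(u,\bar x)\|<\varepsilon,\qquad\gamma\,\nu(u-\bar x)^{\tau/p}\le\varepsilon.$$

Let $u\in V$ and $\|r\|\le\varepsilon$. Since $Df(u)$ is monotone, Lemma 2.3 shows that $G_u^{-1}(r)$ meets the interior of $\Omega$. Taking $r=0$ gives an exact step. The set $G_u^{-1}(r)$ is convex, because $G_u$ is maximal monotone, and it misses the boundary of $\Omega$. It is therefore contained in $\Omega$. Thus every step of (2) from $V$ lands in $U$, and then in $V$ by (17). $\square$

**Corollary 3.3.** *Let $X$ be reflexive and $F$ maximal monotone. Let $f$ be monotone with Lipschitz second derivative near $\bar x$, and let $f+F$ be Hölder strongly metrically subregular of order $p\in(\frac13,1]$ at $(\bar x,0)$. Then the conclusions of Theorem 3.2 hold, under its residual bound for the respective value of $\tau$, with*

(i) *$\tau=(1+3p)/2$;*

(ii) *$\tau=\min\{3p,1+p\}$, if in addition $X=\mathbb R^n$ and $f=\nabla\phi$.*

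*Proof.* Part (i) is the case $q=2$.

For (ii), the proof of Theorem 3.2 applies once (7) is verified for the new $\tau$. Let $T=D^3\phi(\bar x)$ and $Z=\ker\nabla^2\phi(\bar x)$. For $w\in Z$, the nonnegative function $x\mapsto\langle Df(x)w,w\rangle$ vanishes at $\bar x$, so $T(\cdot,w,w)=0$. By symmetry and polarization, $T$ vanishes whenever two of its arguments lie in $Z$.

Decompose vectors as $v=v_0+v_1\in Z\oplus Z^\perp$, so that $\|v_1\|\le C[v]$. With $h=x-u$ and $\rho=\max\{\nu(u-\bar x),\nu(x-\bar x)\}$, we get
$$|T(h,h,v)|=|2T(h_0,h_1,v_1)+T(h_1,h_1,v)|\le C\big(\rho^{1+\sigma}[v]+\rho^{2\sigma}\|v\|\big).$$
Since $E(u,x)=\frac12T(h,h,\cdot)+O(\rho^3)$, this gives
$$\omega(E(u,x))\le C\big(\rho^{(1+1/\sigma)/p}+\rho^{(1+p)/p}+\rho^3\big),$$
and (7) follows from $1/\sigma\ge p$. $\square$

The threshold $p(1+q)>1$ is sharp. For $f(x)=|x|^qx$ and $F=0$ on $\mathbb R$ we have $p=1/(1+q)$ and $x_{k+1}=\frac q{1+q}x_k$. In particular, $f(x)=x^3$ shows that superlinear convergence can fail at $p=1/3$.

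Monotonicity of $f$ cannot be omitted either. For $f(x)=x^2$, $F(x)=\operatorname{sgn}(x)|x|^{1/p}$ and $\frac12<p<1$, small positive iterates satisfy $x_{k+1}\asymp x_k^{2p}$.

The next example shows that the order in Theorem 3.2 is attained for every admissible pair $(p,q)$.

**Example 3.4.** On $\mathbb R^2$ let $\Psi_0(a,b)=(a-ab,\,a^2/2)$. The symmetric part of its Jacobian is $\operatorname{diag}(1-b,0)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. For a large constant $\Lambda$, the mapping
$$\Psi(z):=\big(1-\chi(\|z\|/2)\big)\Psi_0(z)+\Lambda\chi(\|z\|)z$$
is monotone. Indeed, both summands have monotone Jacobians for $\|z\|\le\frac12$, and elsewhere the second has Jacobian $\Lambda I$. All derivatives of $\Psi$ of positive order are bounded, and $\Psi=\Psi_0$ for $\|z\|\le\frac14$. Since $q\ge1$, it follows that $\|D\Psi(z)-D\Psi_0(z)\|\le C\|z\|^q$ on $\mathbb R^2$.

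Define
$$r_{j+1}=6^{-p}r_j^\tau,\qquad t_j=r_j^{(1-p)/(pq)},$$
with $r_0\in(0,1)$ so small that $r_{j+1}\le r_j/5$ and $r_j<t_j/4$ for all $j$. The numbers $t_j\le1$ are nonincreasing, and
$$t_j^qr_j=r_j^{1/p},\qquad t_j^{q-1}r_j^2=6r_{j+1}^{1/p}.\tag{18}$$
Let $X=\ell^2$ with basis $e_0,e_1,\dots$, put $P_jx=(\langle x,e_j\rangle,\langle x,e_{j+1}\rangle)$, and set
$$f(x):=\sum_{j\ge0}t_j^{q+1}P_j^*\Psi(P_jx/t_j).$$
Define $\Pi$ by the same formula with $\Psi_0$ in place of $\Psi$. Each coordinate occurs in at most two summands. Hence $f$ is monotone with Lipschitz derivative, $\Pi$ is a continuous quadratic polynomial, and (8) holds at $\bar x=0$. Thus $Df$ is relatively calm of order $q$.

At the points $x_j:=r_je_j$, the mappings $f$ and $\Pi$ agree together with their derivatives. Using (18), we compute
$$f(x_j)+Df(x_j)(x_{j+1}-x_j)=-r_{j+1}^{1/p}e_{j+1}-y_{j+1},\qquad y_{j+1}:=r_{j+1}^{1/p}e_{j+1}+6\,\frac{r_{j+1}^{2\sigma}}{r_j}\,e_j.$$
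For $1\le i<j$ we have $\langle y_i,x_i\rangle\ge0$ and
$$\langle y_i-y_j,x_i-x_j\rangle\ge r_i^{2\sigma}-5r_j^{2\sigma}\ge0.$$
So $(0,0)$ and the pairs $(x_j,y_j)$, $j\ge1$, lie in the graph of some maximal monotone mapping $F_1$.

The mapping $F(x):=F_1(x)+\|x\|^{1/p-1}x$ is maximal monotone, and $\langle y,x\rangle\ge\|x\|^{1+1/p}$ whenever $y\in(f+F)(x)$. Hence $f+F$ is Hölder strongly metrically subregular of order $p$. By construction, $(x_j)$ is an exact Newton sequence, and
$$\|x_{j+1}\|=6^{-p}\|x_j\|^\tau.$$

The orders in Corollary 3.3 are attained already in dimension at most three, with analytic $f$. For $p\le1$ we have $\|x\|\le\nu(x)\le C\|x\|^{1/\sigma}$ near $0$. Consequently, a lower bound $\nu(x_{k+1}-\bar x)\ge c\,\nu(x_k-\bar x)^\tau>0$ for all $k$ excludes every R-order above $\tau$. In the remaining examples, $x\mapsto x^+$ denotes an exact step, $\nu=\nu(x-\bar x)$ and $\nu_+=\nu(x^+-\bar x)$.

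**Example 3.5.** Let $\frac13<p<1$, so that $1<\sigma<2$. Put
$$\Gamma=\{(\xi,\eta)\in\mathbb R\times\mathbb R^m:\xi\ge\|\eta\|^\sigma\},\qquad F=N_\Gamma,\qquad\bar x=0.$$
In both cases below, $[x]=|\xi|$ and $\langle f(x),x\rangle\ge\xi^2/4\ge c\|x\|^{2\sigma}$ on $\Gamma$ near $0$. So $f+F$ is Hölder strongly metrically subregular of order $p$, and $\nu_+=o(\nu)$ by Corollary 3.3. Near $0$ we have $\nu\asymp\xi^{1/\sigma}$ on $\Gamma$, and $\nu\asymp\|\eta\|$ on its boundary.

Write $(\ell_1,\ell_2)=f(x)+Df(x)(x^+-x)\in-N_\Gamma(x^+)$. Then
$$\|\ell_2\|\le\sigma\nu_+^{\sigma-1}|\ell_1|,\tag{19}$$
and $x^+$ is a boundary point if $\ell_2\ne0$.

(a) Let $m=2$, let $J$ be the rotation by a right angle, and put $f(\xi,\eta)=(\xi,\ \xi J\eta+\|\eta\|^2\eta)$. This mapping is monotone, since
$$\langle Df(x)v,v\rangle\ge v_1^2+v_1\langle J\eta,v_2\rangle+\|\eta\|^2\|v_2\|^2\ge0.$$
For a small nonzero boundary point $x$, we have $\ell_1=\xi^+$ and $\ell_2=-\xi J\eta+o(\nu^{\sigma+1})$. Hence $x^+$ is again a boundary point, and (19) gives $\nu_+^{1/p}\ge c\nu^{\sigma+1}$. Thus $\nu_+\ge c\nu^{(1+3p)/2}$ along the whole sequence.

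(b) Let $m=1$, and let $f$ be the gradient of $\xi^2/(2(1+\eta))$, which is convex for $\eta>-1$. Then $f=(s,-s^2/2)$ with $s=\xi/(1+\eta)$. For small $x\in\Gamma\setminus\{0\}$,
$$\ell_1=O(\nu_+^\sigma+\nu^{\sigma+1}),\qquad\ell_2=s^2/2-s\ell_1\asymp\nu^{2\sigma}.$$
By (19), $\nu^{2\sigma}\le C\nu_+^{1/p}+o(\nu^{2\sigma})$, so $\nu_+\ge c\nu^{1+p}$.

The other value $3p$ in Corollary 3.3(ii) is attained on $\mathbb R$ by $f(x)=x^3$ and $F(x)=\operatorname{sgn}(x)|x|^{1/p}$.

In case (b), a step from $x=(\xi,0)$ gives $\|x^+\|\ge c\|x\|^{2p}$. For $p<\frac12$, a single step can therefore increase the norm of the error by an arbitrarily large factor, although the sequence converges R-superlinearly.

For KKT systems, no relation between $p$ and $q$ is needed.

**Theorem 3.6.** *Let $f,F$ be given by (13), and assume (K1)–(K3). Suppose that $f+F$ is Hölder strongly metrically subregular of some order $p\in(0,1]$ at $(\bar x,0)$. Let (16) hold with $\lambda=0$ and*
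$$\tau:=1+\min\{p,q\}.$$
*Then $\bar x$ has a neighborhood $V$ such that every sequence generated by (2) that stays in $V$ satisfies (17) and converges to $\bar x$ with R-order at least $\tau$. From every $x_0\in V$ there is an exact Newton sequence that stays in $V$.*

*Proof.* The multiplier set at $\bar\xi$ is convex and $\bar x$ is an isolated solution, so $\bar\eta$ is the only multiplier. Proposition 2.6 and Theorem 2.2 give (4) and (7). Apply Theorem 3.1 to $R_k\cup\{0\}$ to obtain $U$.

By Proposition 2.6(iii), we can choose $V=\{u:\nu(u-\bar x)<\delta\}\subset U$ so that every $u\in V$ admits an exact step in $U$. By (17), that step lies in $V$. $\square$

For semialgebraic $K$, the subregularity assumption reduces to uniqueness of the multiplier.

**Corollary 3.7.** *Assume (K1)–(K3), let $K$ be semialgebraic, and let $\bar\eta$ be the only multiplier at $\bar\xi$. Then $f+F$ is Hölder strongly metrically subregular of some order $p\in(0,1]$ at $(\bar x,0)$. Hence Theorem 3.6 applies, and exact SQP sequences that stay near $\bar x$ exist and have R-order greater than one.*

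*Proof.* Apply Proposition 2.6 to the program (15) with $u=\bar x$. Condition (b) with $y=0$, together with uniqueness of the multiplier, shows that $\bar x$ is an isolated zero of $G_{\bar x}$.

The Łojasiewicz inequality [2, Corollary 2.6.7] states that continuous semialgebraic functions $a,b$ on a compact semialgebraic set with $b^{-1}(0)\subset a^{-1}(0)$ satisfy $|a|^N\le C|b|$ for some integer $N\ge1$. Apply it to $\|x-\bar x\|$ and $\|y\|$ on the intersection of $\operatorname{gph}G_{\bar x}$ with a small closed ball around $(\bar x,0)$. It follows that $G_{\bar x}$ is Hölder strongly metrically subregular of order $p=1/N$. By Theorem 2.2, it is two-scale subregular of that order.

If $y\in(f+F)(x)$, then $y-E(\bar x,x)\in G_{\bar x}(x)$. Near $(\bar x,0)$, (3) and Proposition 2.6(ii) for the original program therefore give
$$\kappa^{-1/p}\nu(x-\bar x)^{1/p}\le\|y\|+M\nu(x-\bar x)^{\tau/p}.$$
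Since $\tau>1$, the last term can be absorbed into the left side. $\square$

Corollary 3.7 covers nonlinear semidefinite and second-order cone programs whose data have Hölder continuous second derivatives. Its main assumptions, second-order sufficiency and a unique multiplier, are those used in [3] for nonlinear programming. It needs neither the calmness of the multiplier mapping assumed in [11] nor the strict Robinson constraint qualification of [7].

The order $1+q$ in Theorem 3.6 is attained in the unconstrained minimization of $\xi^2+|\xi|^{2+q}$. Our last example attains $1+p$. It is modelled on the non-Lipschitzian behavior of semidefinite programs exhibited in [4, Example 4.54].

**Example 3.8.** Let $0<p<1$, and put
$$\varphi(\xi)=\xi_1^2/2+\xi_2,\qquad g(\xi)=(\xi_1^2/2,\ \xi_1,\ \xi_2).$$
Let $K$ be the polar cone of $\{(\eta_1,\eta_2,-1):\eta_2+|\eta_1|^\sigma\le0\}$. The pair $\bar\xi=0$, $\bar\eta=(0,0,-1)$ satisfies (K1)–(K3) with $\Xi=\mathrm{id}$ and $q=1$.

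Near $\bar\eta$, the polar of $K$ is given by $h(\eta):=\eta_2+|\eta_1|^\sigma|\eta_3|^{1-\sigma}\le0$. On this set,
$$N_K^{-1}(\eta)=\{s\nabla h(\eta):s\ge0,\ sh(\eta)=0\}.$$

We first check subregularity. Let $(x,y)$ be a graph point of $f+F$ near $(\bar x,0)$, and put $\varepsilon=\|y\|$. Up to errors of size at most $\varepsilon$,
$$\eta_3=-1,\qquad\eta_2=-\xi_1(1+\eta_1),\qquad g(\xi)=s\nabla h(\eta).$$
Together with $h(\eta)\le0$, this gives $\|x-\bar x\|\le C(|\xi_1|+\varepsilon)^{1/\sigma}$. If $|\xi_1|>4\varepsilon$, then $s\asymp\xi_1>0$, so $h(\eta)=0$ and $|\eta_1|^\sigma\asymp\xi_1$. The first component of $g$ then yields $\xi_1^{2-1/\sigma}\le C(\xi_1^2+\varepsilon)$, whence $\xi_1^{1/\sigma}\le C\varepsilon^p$. Since $1/\sigma\ge p$, in either case $\|x-\bar x\|\le C\varepsilon^p$.

Now consider an exact step near $\bar x$ from a point with $\xi_1\ge\nu^\sigma/2>0$. By Theorem 3.6, $\nu_+=o(\nu)$. The step satisfies $\eta_3^+=-1$ and
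$$(\xi_1\xi_1^+-\xi_1^2/2,\ \xi_1^+,\ \xi_2^+)=s\nabla h(\eta^+).$$
This forces $s=\xi_1^+>0$, and hence $h(\eta^+)=0$. Therefore
$$|\xi_1\xi_1^+-\xi_1^2/2|=\sigma\xi_1^+|\eta_1^+|^{\sigma-1},\qquad|\eta_1^+|^\sigma=\xi_1^+(1+\eta_1)+\xi_1(\eta_1^+-\eta_1).$$
The first equation gives $\nu^{2\sigma}\le C\nu_+^{1/p}$, that is,
$$\nu_+\ge c\nu^{1+p}.\tag{20}$$
As $p\sigma<1$, it follows that $\nu^{\sigma+1}=o(\nu_+^\sigma)$. The second equation then gives $|\eta_1^+|^\sigma=\xi_1^++o(\nu_+^\sigma)$. Also $\xi_2^+=o(\xi_1^+)$ and $\|x^+-\bar x\|=|\eta_1^+|+o(\nu_+)$. Hence $\xi_1^+=(1+o(1))\nu_+^\sigma$, and the inequality $\xi_1\ge\nu^\sigma/2>0$ is inherited by $x^+$.

Thus (20) holds along every exact sequence that stays near $\bar x$ and starts at $((a,0),\bar\eta)$ with small $a>0$. Its R-order is exactly $1+p$. For $p=\frac13$, the cone $K$ is linearly isomorphic to the cone of $2\times2$ positive semidefinite matrices, and SQP has R-order exactly $\frac43$, whereas $p(1+q)=\frac23$.
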